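# Convergence of Two-Timescale Gradient-Based Adaptive Stochastic Search: Two Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhou and Bhatnagar (2018) states that the parameter of the simulation optimization algorithm GASSO-2T converges with probability one to the equilibrium set of a projected differential equation. We show that this statement is false when the parameter has dimension two, so it cannot be proved at full strength. One counterexample comes from the projection, and the other from the dependence of the shape function on the parameter. We then give a short proof of a corrected theorem. It assumes that the search direction is a positive multiple of a sufficiently smooth gradient, as it is for every fixed shape function. It also assumes either that the drift does not point out of the constraint set at any limit point, or that the constraint set is a box and the covariance matrix is diagonal. Under the gradient condition alone, a variant that projects onto a polytope in the metric of the preconditioner converges to the Karush–Kuhn–Tucker set. The proof uses no differential equation and no two-timescale theory.

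**Keywords:** simulation optimization • model-based optimization • projected stochastic approximation • counterexample

## 1. Introduction

When an objective can be observed only through simulation, one way to optimize it is to sample candidate solutions from a distribution and then move that distribution toward the better candidates. Methods of this kind include the cross-entropy method (Rubinstein 1999), model reference adaptive search (Hu et al. 2007), information-geometric optimization (Ollivier et al. 2017), and gradient-based adaptive stochastic search (Zhou and Hu 2014). Zhou and Bhatnagar (2018), hereafter ZB, adapted the last method to noisy objectives. Their algorithm GASSO-2T uses a fixed number of candidates per iteration and averages its estimates across iterations.

Such algorithms are usually analyzed by comparison with an ordinary differential equation (ODE); see Kushner and Yin (2003), Borkar (1997, 2008) for two timescales, and Borowski and Miasojedow (2025) for a detailed treatment of projection onto a box. By this route, Zhou and Hu (2014) obtained convergence of their algorithm to a limit set of a projected ODE. Theorem 1 of ZB asserts more for GASSO-2T, namely convergence to the set $Z$ of *equilibria*.

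We do not prove that theorem at full strength, because it is false (Theorem 2). We prove instead a corrected version (Theorem 1), which adds a gradient condition and a condition at the boundary of the constraint set. In dimension one both conditions are automatic, and the published conclusion follows. The proof needs only the strong law of large numbers, the maximal inequality for supermartingales, Sard's theorem, and basic facts about projections. ZB's proof is in an online supplement that was not available to us, so our comments on their argument concern the printed article. The counterexamples address the statement itself.

Several of our tools are known. Wang et al. (1997) relate stochastic approximation to weighted averaging. The level-crossing argument of Lemma 2 is in the tradition of Nurminskii (1972), Delyon (1996), and Andrieu et al. (2005), and the use of Sard's theorem is standard (Benaïm 1999). Lemma 3 is a simple form of the lock-in estimates in Borkar (2008). It is classical that a scaled gradient step followed by a Euclidean projection need not improve the objective, and that diagonal scaling on a box or a matching projection metric avoids the problem (Bertsekas 1982, Gafni and Bertsekas 1984). Our contribution is the two counterexamples, which we have not found in the literature, and a direct analysis of GASSO-2T from these tools.

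Section 2 explains the idea and fixes notation, and Section 3 rewrites the algorithm. Section 4 proves the corrected theorem. Section 5 constructs the counterexamples, and Section 6 concludes.

## 2. Main Idea and Problem Setting

The problem is to maximize $H(x)=E[h(x,\xi_x)]$ over a compact set $\mathscr X$, using simulated values of $h(x,\xi_x)$.

### 2.1. Main Idea

The four fast recursions of GASSO-2T apply the same linear averaging operator to four different inputs. A single lemma about that operator shows that all estimation errors tend to zero. What remains is a deterministic question about a projected recursion with vanishing errors. If some function increases at each late step taken near a nonstationary point, a level-crossing argument gives convergence. The published hypotheses do not guarantee such a function, and the counterexamples exploit this.

### 2.2. Formal Development

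Candidates are drawn from the densities $f(x;\theta)=\exp\{\theta^\top T(x)-\phi(\theta)\}$ on $\mathscr X$, where $\theta\in\mathbb R^d$. We write $E_\theta$ and $\mathrm{Cov}_\theta$ for the corresponding moments. The parameter is confined to a nonempty compact convex set $K$, which ZB call $\tilde\Theta$.

Given a shape function $S_\theta(y)$ and a constant $\epsilon>0$, put $l(\theta;\theta')=\ln E_\theta[S_{\theta'}(H)]$ and

$$
L(\theta)=E_\theta[S_\theta(H)],\qquad g(\theta)=\frac{E_\theta[S_\theta(H)T]}{L(\theta)},\qquad m(\theta)=E_\theta[T],\qquad V(\theta)=\mathrm{Cov}_\theta[T]+\epsilon I .
$$

The search direction and the drift are

$$
D(\theta)=\nabla_\theta l(\theta;\theta')\big|_{\theta'=\theta}=g(\theta)-m(\theta),\qquad F(\theta)=V(\theta)^{-1}D(\theta).
$$

Let $\mathcal N(\theta)=\{n: n^\top(z-\theta)\le 0\text{ for all }z\in K\}$ be the normal cone of $K$, and let $\Pi$ be the Euclidean projection onto $K$. ZB define $Z$ as the zero set of $\lim_{\eta\downarrow0}[\Pi(\theta+\eta F(\theta))-\theta]/\eta$. This limit is the projection of $F(\theta)$ onto the tangent cone of $K$ at $\theta$ (Zarantonello 1971), so it vanishes exactly when $F(\theta)\in\mathcal N(\theta)$. We therefore have $Z$ and, beside it, the Karush–Kuhn–Tucker set $Z^*$:

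$$
Z=\{\theta\in K:F(\theta)\in\mathcal N(\theta)\},\qquad Z^*=\{\theta\in K:D(\theta)\in\mathcal N(\theta)\}.
$$

In the interior of $K$, both conditions reduce to $D(\theta)=0$.

We say that $F$ *does not point outward* at $\theta$ if $n^\top F(\theta)\le0$ for all $n\in\mathcal N(\theta)$. This holds at every interior point. The notation $\theta_k\to Z$ means $\mathrm{dist}(\theta_k,Z)\to0$, and $C$ denotes a constant that may change from line to line.

## 3. Algorithm: GASSO-2T as a Weighted Average

The algorithm has a fixed sample size $N\ge1$, deterministic stepsizes $\alpha_k,\beta_k$, and deterministic simulation budgets $M_k$.

**Assumption 1.** *We have $\alpha_k>0$, $0<\beta_k\le1$, $M_k\to\infty$, and*

$$
\sum_k\alpha_k=\sum_k\beta_k=\infty,\qquad \sum_k(\alpha_k^2+\beta_k^2)<\infty,\qquad \alpha_k/\beta_k\to0 .
$$

Each fast recursion in ZB performs $N$ consecutive updates $y\leftarrow y+\beta_k(u^i-y)$ during iteration $k$. Together these amount to the single update $y\leftarrow(1-b_k)y+b_k\sum_i p_{k,i}u^i$, where

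$$
b_k=1-(1-\beta_k)^N\in[\beta_k,N\beta_k],\qquad p_{k,i}=\beta_k(1-\beta_k)^{N-i}/b_k,\qquad \sum_{i=1}^N p_{k,i}=1 .
$$

For a sequence $u$, define its average $A[u]$ by $A[u]_0=0$ and $A[u]_{k+1}=(1-b_k)A[u]_k+b_ku_k$. With $\pi_{n,k}=\prod_{j=n}^{k-1}(1-b_j)$, we have for $n\le k$

$$
A[u]_k=\pi_{n,k}A[u]_n+\sum_{j=n}^{k-1}b_j\pi_{j+1,k}\,u_j. \tag{1}
$$

The coefficients in (1) are nonnegative and sum to one, and $\pi_{n,k}\to0$ as $k\to\infty$. Hence $A$ maps bounded sequences to bounded sequences and null sequences to null sequences. For real sequences, $\liminf A[u]\ge\liminf u$.

**Algorithm 1 (GASSO-2T).** Start from $\theta_0\in K$. At iteration $k$:

1. *Sampling.* Draw $x_k^1,\dots,x_k^N$ independently from $f(\cdot;\theta_k)$. Let $\hat H_k^i$ be the mean of $M_k$ replications at $x_k^i$. Put $s_k^i=S_{\theta_k}(\hat H_k^i)$ and $T_k^i=T(x_k^i)$.

2. *Estimation.* Form the inputs
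$$
(u_k^L,\,u_k^G,\,u_k^P,\,u_k^Q)=\sum_i p_{k,i}\big(s_k^i,\ s_k^iT_k^i,\ T_k^i,\ T_k^i(T_k^i)^\top\big)
$$
and update the averages
$$
L_{k+1}=A[u^L]_{k+1},\quad G_{k+1}=A\big[(u^G_j/L_{j+1})_j\big]_{k+1},\quad P_{k+1}=A[u^P]_{k+1},\quad Q_{k+1}=A[u^Q]_{k+1}.
$$

3. *Updating.* Set
$$
\hat V_k=Q_{k+1}-P_{k+1}P_{k+1}^\top+\epsilon I,\qquad \hat F_k=\hat V_k^{-1}\big(G_{k+1}-m(\theta_k)\big),\qquad \theta_{k+1}=\Pi(\theta_k+\alpha_k\hat F_k).
$$

This is Algorithm 2 of ZB with its inner loops summed. We also consider the *metric variant*, in which step 3 projects in the norm $(z^\top\hat V_kz)^{1/2}$.

By (1), $P_{k+1}$ and $Q_{k+1}$ are the first two moments of one probability measure, supported on $0$ and the sampled values of $T$. Thus $\hat V_k\succeq\epsilon I$.

## 4. Main Convergence Results

Let $\mathcal F_k$ denote the history before iteration $k$.

**Assumption 2.** *(i) The compact set $\mathscr X$ has positive Lebesgue measure, and $H$ and $T$ are bounded and measurable.*

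*(ii) The function $S_\theta(y)$ is nonnegative and bounded on $K\times\mathbb R$, continuous in $\theta$, and continuous and strictly increasing in $y$.*

*(iii) Given $\mathcal F_k$ and $x_k^i=x$, the replications at $x_k^i$ are independent copies of the integrable variable $h(x,\xi_x)$.*

Assumptions 1 and 2 follow from ZB's hypotheses once three conventions are made explicit: $\beta_k\le1$, continuity of $S_\theta$ in $y$, and independent replications. The first keeps the divisions in the algorithm well defined. We do not need ZB's Lipschitz conditions or their requirement that $S_\theta$ be nondecreasing in $\theta$. The next assumption is not made in ZB.

**Assumption 3.** *There are a function $W$ of class $C^d$ on a neighborhood of $K$ and a function $\lambda>0$ such that $D=\lambda\nabla W$ on $K$.*

**Theorem 1.** *Under Assumptions 1 and 2, the following holds w.p.1.*

*(a) If $\theta_k$ converges, its limit belongs to $Z$.*

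*If Assumption 3 also holds, then the following hold w.p.1.*

*(b) If $F$ does not point outward at any limit point of $(\theta_k)$, then $\theta_k\to Z$. In particular, this is so whenever all limit points are interior to $K$.*

*(c) If $K$ is a box, that is, a product of intervals, and $V(\theta)$ is diagonal on $K$, then $\theta_k\to Z$.*

*(d) If $K$ is a polytope and the metric variant is used, then $\theta_k\to Z^*$.*

The first lemma contains the only martingale argument in the proof.

**Lemma 1.** *Let Assumption 1 hold, and let $\mu$ be continuous on $K$. Let $u_k$ be $\mathcal F_{k+1}$-measurable and bounded by a constant. Suppose that $|E[u_k\mid\mathcal F_k]-\mu(\theta_k)|\le\delta_k$ for deterministic $\delta_k\to0$. Then, w.p.1:*

*(i) $A[u]_k-A[\mu(\theta_\cdot)]_k\to0$;*

*(ii) if $\theta_{k+1}-\theta_k=o(b_k)$, then $A[u]_k-\mu(\theta_k)\to0$.*

**Proof.** Let $w$ be the average of the sequence $u_k-E[u_k\mid\mathcal F_k]$. Then

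$$
E\big[|w_{k+1}|^2\mid\mathcal F_k\big]\le(1-b_k)|w_k|^2+Cb_k^2 .
$$

It follows that $E|w_n|^2\le CA[b]_n$ and that $|w_k|^2+C\sum_{j\ge k}b_j^2$ is a nonnegative supermartingale. The maximal inequality gives, for each $\eta>0$,

$$
P\Big(\sup_{k\ge n}|w_k|>\eta\Big)\le \frac{C}{\eta^2}\Big(A[b]_n+\sum_{j\ge n}b_j^2\Big)\longrightarrow0\qquad(n\to\infty). \tag{2}
$$

So $w_k\to0$ w.p.1. The difference in (i) is at most $|w_k|+A[\delta]_k$ in norm, which proves (i).

For (ii), fix $\eta>0$ and choose a Lipschitz function $\nu$, with constant $\Lambda$, such that $|\nu-\mu|\le\eta$ on $K$. The sequence $z_k=A[\nu(\theta_\cdot)]_k-\nu(\theta_k)$ satisfies $z_{k+1}=(1-b_k)z_k+\nu(\theta_k)-\nu(\theta_{k+1})$. Therefore

$$
\big|A[\mu(\theta_\cdot)]_k-\mu(\theta_k)\big|\le2\eta+\pi_{0,k}|\nu(\theta_0)|+\Lambda\,A\big[(|\theta_{j+1}-\theta_j|/b_j)_j\big]_k . \tag{3}
$$

The last two terms tend to zero, and $\eta$ is arbitrary. □

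**Proposition 1.** *Under Assumptions 1 and 2, for either projection, w.p.1 the sequence $d_k=(\theta_{k+1}-\theta_k)/\alpha_k$ is bounded, and*

$$
\hat V_k-V(\theta_k)\to0,\qquad e_k:=\hat F_k-F(\theta_k)\to0 .
$$

**Proof.** The function $S$ is strictly positive. It is also jointly continuous, being separately continuous and monotone in $y$. Thus $L,g,m,V,F$ are continuous, $\min_K L>0$, and every $L_{k+1}$ is positive.

Let $\bar h_M(x)$ be the mean of $M$ replications at $x$. The density $f$ is bounded on $\mathscr X\times K$. By the strong law and bounded convergence,

$$
\delta_k:=C\int_{\mathscr X}E\sup_{\theta\in K}\big|S_\theta(\bar h_{M_k}(x))-S_\theta(H(x))\big|\,dx\longrightarrow0 .
$$

With $C$ large enough, Lemma 1 therefore applies to the inputs $u_k^L$, $u_k^G/L(\theta_k)$, $u_k^P$, and $u_k^Q$. The corresponding functions $\mu$ are $L$, $g$, $m$, and $\theta\mapsto E_\theta[TT^\top]$. Fix a path on which its conclusions hold for all four inputs.

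Part (i) gives $\liminf L_k\ge\min_KL>0$. Hence $u_k^G/L_{k+1}$ is bounded, and so is $G_k$. Since $\epsilon I\preceq\hat V_k\preceq CI$, the sequence $\hat F_k$ is bounded. Each projection is nonexpansive in its own norm, so $d_k$ is bounded too. In particular, $\theta_{k+1}-\theta_k=O(\alpha_k)=o(b_k)$.

Part (ii) and uniform continuity now give

$$
L_{k+1}-L(\theta_k)\to0,\qquad P_{k+1}-m(\theta_k)\to0,\qquad Q_{k+1}-E_{\theta_k}[TT^\top]\to0 .
$$

The first limit shows that the input $u_k^G/L_{k+1}$ differs from $u_k^G/L(\theta_k)$ by a null sequence. Hence $G_{k+1}-g(\theta_k)\to0$ as well, and both claimed limits follow. □

The second lemma is deterministic.

**Lemma 2.** *Let $\theta_{k+1}=\theta_k+\alpha_kd_k$ lie in $K$, where $|d_k|\le C$, $0<\alpha_k\to0$, and $\sum_k\alpha_k=\infty$. Let $W$ be $C^1$ near $K$, and let $Y\subset K$ be such that $W(Y)$ has measure zero. Suppose that $\nabla W(\theta)^\top v>0$ for every limit point $(\theta,v)$ of $(\theta_k,d_k)$ with $\theta\notin Y$. Then all limit points of $(\theta_k)$ lie in $Y$.*

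**Proof.** For each limit point $\theta\notin Y$ there are $r,c>0$ such that, for all large $k$,

$$
|\theta_k-\theta|\le2r\quad\Longrightarrow\quad W(\theta_{k+1})-W(\theta_k)\ge c\alpha_k. \tag{4}
$$

Otherwise, compactness and the mean value theorem would produce a limit point $(\theta,v)$ with $\nabla W(\theta)^\top v\le0$.

We claim that $W(\theta_k)$ converges. If not, choose $w\notin W(Y)$ strictly between its lower and upper limits. Then $W(\theta_k)\ge w>W(\theta_{k+1})$ for infinitely many $k$. A limit point $\theta$ of these iterates has $W(\theta)=w$, so $\theta\notin Y$. This contradicts (4).

Now suppose that some limit point $\theta$ is outside $Y$. Take any large $k$ with $|\theta_k-\theta|\le r$. Since $W$ is bounded on $K$ and $\sum_j\alpha_j=\infty$, (4) shows that there is a first $k'>k$ with $|\theta_{k'}-\theta|>2r$. Then

$$
W(\theta_{k'})-W(\theta_k)\ge c\sum_{j=k}^{k'-1}\alpha_j\ge cr/C,
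$$

which contradicts the convergence of $W(\theta_k)$. □

**Proof of Theorem 1.** Fix a path on which Proposition 1 holds, and put $n_k=\hat F_k-d_k$. The Euclidean projection is characterized by $n_k\in\mathcal N(\theta_{k+1})$. Testing this at $z=\theta_k$ gives $n_k^\top d_k\ge0$. For the metric variant, the same two statements hold with $\hat V_kn_k$ in place of $n_k$.

For (a), let $\theta_k\to\theta$ and $z\in K$. The characterization gives $d_k^\top(z-\theta)\ge F(\theta)^\top(z-\theta)-o(1)$. If $F(\theta)^\top(z-\theta)$ were positive, then $\theta_k^\top(z-\theta)$ would tend to infinity. Hence $F(\theta)\in\mathcal N(\theta)$.

For (b)–(d), let $(\theta,v)$ be a limit point of $(\theta_k,d_k)$. Along the corresponding subsequence, $\theta_{k+1}\to\theta$ and $n_k\to n:=F(\theta)-v$. Writing $V=V(\theta)$, we claim that

$$
Vn\in\mathcal N(\theta),\qquad v^\top Vn\ge0. \tag{5}
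$$

- In case (b), passing to the limit gives $n\in\mathcal N(\theta)$ and $n^\top v\ge0$. Then $|n|^2=n^\top F(\theta)-n^\top v\le0$, so $n=0$.
- In case (c), the projection acts coordinatewise, so $n_iv_i\ge0$ for each $i$. Positive diagonal matrices preserve the normal cones of a box. This gives (5), and also $Z=Z^*$.
- In case (d), (5) is the limit of the two statements about $\hat V_kn_k$.

Since $D(\theta)=V(v+n)$, (5) yields

$$
\lambda(\theta)\nabla W(\theta)^\top v=v^\top Vv+v^\top Vn\ge\epsilon|v|^2 .
$$

If $v=0$, then $D(\theta)=Vn$, which is zero in case (b) and belongs to $\mathcal N(\theta)$ in cases (c) and (d). The ascent hypothesis of Lemma 2 thus holds with $Y=\{\theta\in K:D(\theta)=0\}\subset Z$ in case (b), and with $Y=Z^*$ in cases (c) and (d).

It remains to check that $W(Y)$ has measure zero. Sard's theorem states that the critical values of a real $C^j$ function on an open subset of $\mathbb R^j$, $j\ge1$, have measure zero (Sard 1942). This settles case (b). In the other cases, each point of $Z^*$ lies in the relative interior of one of the finitely many faces of $K$. Unless it is a vertex, it is a critical point of $W$ restricted to the affine hull of that face. We apply Sard's theorem to each face, and Lemma 2 completes the proof. □

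**Corollary 1.** *Under Assumptions 1 and 2, Assumption 3 holds in each of the following cases.*

*(i) $d=1$. In this case $\theta_k\to Z$ w.p.1, as ZB state.*

*(ii) The shape function $S$ does not depend on $\theta$.*

*(iii) $S_\theta(y)=s(y-\gamma(\theta))$, where $s(y)=1/(1+e^{-cy})$ with $c>0$, and $\gamma(\theta)$ solves $E_\theta[s(H-\gamma)]=\rho$ for a fixed $\rho\in(0,1)$.*

**Proof.** For (i), take for $W$ an antiderivative of a continuous extension of $D$, and apply Theorem 1(c). For (ii), take $W(\theta)=\ln E_\theta[S(H)]$, which is smooth because $T$ is bounded.

For (iii), the function $E_\theta[s(H-\gamma)]$ is smooth in $(\theta,\gamma)$ and decreases from $1$ to $0$ in $\gamma$, with negative derivative. By the implicit function theorem, $\gamma(\theta)$ is smooth and

$$
\nabla\gamma(\theta)=\frac{\rho\,D(\theta)}{E_\theta[s'(H-\gamma(\theta))]}.
$$

Take $W=\gamma$. □

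**Remark 1.** Case (iii) is a smoothed analogue of the quantile improvement property of Ollivier et al. (2017). It differs from the shape function in ZB's Equation (10), whose threshold is a multiple of an exact quantile. We do not claim Assumption 3 for that function. As in ZB's algorithm, $S_\theta$ is taken to be evaluated exactly.

## 5. Counterexamples

The proof of Lemma 1 in ZB proposes $-l(\theta;\theta)$ as a Lyapunov function. That computation omits the derivative in the second argument of $l$. It also checks the sign only where the projection is inactive. Each of these gaps corresponds to a failure of the theorem.

**Theorem 2.** *Fix $\epsilon>0$, $N\ge1$, and sequences satisfying Assumption 1. Run GASSO-2T with slow stepsizes $a\alpha_k$, where $0<a\le1$; these also satisfy Assumption 1. There are noise-free instances with $d=2$ that satisfy Assumption 2 and the hypotheses of ZB's Theorem 1, and for which*

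$$
P\Big(\inf_k\mathrm{dist}(\theta_k,Z)>0\Big)\longrightarrow1\qquad\text{as }a\downarrow0 .
$$

*They can be chosen in either of the following forms.*

*(a) The shape function does not depend on $\theta$, and $K$ is a square.*

*(b) The set $K$ is any compact convex set containing the disk $\{|\theta|\le2\}$, and with probability tending to one the iterates stay in a fixed annulus interior to $K$. The conclusion then also holds for the metric variant and the set $Z^*$.*

### 5.1. A Barrier Lemma

**Lemma 3.** *Let Assumptions 1 and 2 hold, with $h$ bounded and slow stepsizes $a\alpha_k$. Let $U$ be a $C^1$ function with $U(\theta_0)>0$. Suppose that $\Gamma=\{\theta\in K:U(\theta)=0\}$ lies in the interior of $K$, and that $\nabla U^\top F>0$ on $\Gamma$. Then, for either projection,*

$$
P\big(U(\theta_k)>0\text{ for all }k\big)\to1\qquad\text{as }a\downarrow0.
$$

**Proof.** We first show that the convergence in Proposition 1 is uniform in $a$. Since $h$ is bounded, all $s_k^i$ are at least some constant $\underline s>0$, and (1) gives $L_{k+1}\ge b_0\underline s$. All estimates are therefore bounded by constants independent of $a$, and

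$$
|\theta_{k+1}-\theta_k|\le Ca\alpha_k. \tag{6}
$$

Call a family of random sequences $y$, indexed by $a$, *uniformly null* if it is bounded by a constant and $\sup_aP(\sup_{k\ge n}|y_k|>\eta)\to0$ as $n\to\infty$, for every $\eta>0$. This property is preserved by sums, index shifts, and domination by a constant multiple. By (1), it is also preserved by $A$.

For each of the four inputs in Proposition 1, the martingale average $w$ is uniformly null by (2). The bias term $A[\delta]$ is deterministic and independent of $a$. The left side of (3) and the difference $\mu(\theta_{k+1})-\mu(\theta_k)$ are uniformly null by (6). Hence the errors of $L_{k+1}$, $P_{k+1}$, and $Q_{k+1}$ are uniformly null. The same holds for the error of $G_{k+1}$, because

$$
|u_k^G/L_{k+1}-u_k^G/L(\theta_k)|\le C|L_{k+1}-L(\theta_k)|.
$$

Finally, $|e_k|$ is at most a constant times the sum of these errors, so $e_k$ is uniformly null.

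By compactness, there is $\eta>0$ with the following property. For each $p\in\Gamma$, the closed ball of radius $\eta$ about $p$ is interior to $K$, and

$$
\nabla U(\theta')^\top\big(F(\theta)+e\big)>0\qquad\text{for all }\theta,\theta'\text{ in that ball and all }|e|\le\eta. \tag{7}
$$

Given $\varepsilon'>0$, choose $n$ such that, for every $a$, the event $\{\sup_{k\ge n}|e_k|\le\eta\}$ has probability at least $1-\varepsilon'$. By (6), for all small $a$ every step has length at most $\eta$, and $U(\theta_k)>0$ for $k\le n$.

On this event, suppose that $U(\theta_k)>0\ge U(\theta_{k+1})$ for some $k\ge n$. The segment from $\theta_k$ to $\theta_{k+1}$ meets $\Gamma$, so it lies in one of the balls in (7). Its endpoint is interior to $K$, so the projection was inactive and $\theta_{k+1}-\theta_k=a\alpha_k(F(\theta_k)+e_k)$. By (7), $U$ increases along the segment, a contradiction. □

### 5.2. Failure Caused by the Projection

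**Proof of Theorem 2(a).** Take

$$
\mathscr X=[-1,1]^2,\qquad h=H(x)=x_1^2+2x_2^2,\qquad S_\theta(y)=s(y)=2+\arctan y.
$$

At $\theta=0$ the sampling distribution is uniform, whatever $T$ may be. Define

$$
q_i=\frac{E_0[(x_i^2-\tfrac13)\,s(H)]}{E_0[s(H)]},\qquad i=1,2 .
$$

Then $q_1>0$, because for fixed $x_2$ the function $s(H)$ is strictly increasing in $x_1^2$. Exchanging the coordinates gives

$$
q_2-q_1=\frac{E_0\big[(x_2^2-x_1^2)\{s(x_1^2+2x_2^2)-s(2x_1^2+x_2^2)\}\big]}{2E_0[s(H)]}>0 .
$$

Set $\tau=2(q_1+q_2)$, $\Delta=\mathrm{diag}(q_1,q_2)$, and

$$
T(x)=\kappa Rx,\qquad R=\begin{pmatrix}q_1&q_2\\ \tau&\tau\end{pmatrix},
$$

where $\kappa>0$ will be chosen below. The matrix $R$ is invertible. The regularity hypotheses of ZB hold, since $H$, $T$, and $s$ are smooth and bounded on their domains and $s$ is independent of $\theta$.

Because $T$ is odd and $H$ is even, $\nabla_\theta l(0;\theta')=0$ for every $\theta'$. The Hessian $\nabla^2_\theta l(0;0)$ is the covariance of $T$ under the density proportional to $s(H)$, minus its covariance under the uniform density. Both densities are even in each coordinate, so this Hessian is the positive definite matrix $J=\kappa^2R\Delta R^\top$. Also $V(0)=\kappa^2RR^\top/3+\epsilon I$. Therefore

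$$
F(\theta)=B\theta+o(|\theta|),\qquad B=V(0)^{-1}J .
$$

As $\kappa\to\infty$,

$$
B\longrightarrow3(R^\top)^{-1}\Delta R^\top=3\begin{pmatrix}q_1+q_2&\tau\\-q_1q_2/\tau&0\end{pmatrix};
$$

the equality is checked by multiplying on the left by $R^\top$. Fix $\kappa$ so large that $B_{12}>|B_{11}|$ and $-B_{21}>|B_{22}|$.

Let $K=[-r,r]^2$ with $r$ small. The two inequalities give the following signs on the closed edges of $K$:

| Edge | Top | Right | Bottom | Left |
|---|---|---|---|---|
| Sign | $F_1>0$ | $F_2<0$ | $F_1<0$ | $F_2>0$ |

At every boundary point, including the corners, $F$ thus has a positive component in the direction in which the clockwise boundary path leaves that point. That direction is feasible, so $F(\theta)\notin\mathcal N(\theta)$. Since $B$ is invertible and $r$ is small, the origin is the only zero of $F$ in $K$. Hence $Z=\{0\}$.

Take any $\theta_0\in K\setminus\{0\}$, and let $U(\theta)=\theta^\top V(0)\theta-c$. Then

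$$
\nabla U(\theta)^\top F(\theta)=2\theta^\top J\theta+o(|\theta|^2).
$$

For small $c>0$, the hypotheses of Lemma 3 hold. With probability tending to one, the iterates never enter the ellipse $\{U\le0\}$, which is a neighborhood of $Z$. □

**Remark 2.** In this example the only equilibrium is a strict local *minimum* of $\ln E_\theta[s(H)]$. The choice $2+\arctan y$ plays no special role. For any $S_\theta$ that satisfies Assumption 2(ii) near $\theta=0$, let $s$ be its value at $\theta=0$. The identity $\nabla_\theta l(0;\theta')=0$ and the joint continuity of $\nabla_\theta^2l(\theta;\theta')$ again give $D(\theta)=J\theta+o(|\theta|)$, and the rest of the proof is unchanged.

### 5.3. Failure Caused by the Shape Function

The square above is small, whereas ZB intend $K$ to approximate the whole parameter space. The next example works for every sufficiently large $K$.

**Proof of Theorem 2(b).** Take

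$$
\mathscr X=[-1,1],\qquad h=H(x)=x,\qquad T(x)=(x^2,x^4)^\top.
$$

The matrix $\mathrm{Cov}_\theta[T]$ is positive definite because $1,x^2,x^4$ are linearly independent. Let $v$ be a smooth, compactly supported vector field on $\mathbb R^2$ with

$$
v(\theta)=(\theta_2,-\theta_1)^\top+(2-|\theta|^2)\theta\qquad\text{for }|\theta|\le2,
$$

where subscripts on $\theta$ in this formula and the next denote coordinates. Put $w(\theta)=\mathrm{Cov}_\theta[T]^{-1}V(\theta)v(\theta)$, which is also smooth and compactly supported. Let $\bar y$ be the point of $[-1,1]$ nearest to $y$, and define

$$
S_\theta(y)=e^{c(\theta_1+\theta_2)}\Big[3+\arctan y+\eta\,w(\theta)^\top\big(T(\bar y)-m(\theta)\big)\Big].
$$

Choose $\eta>0$ small. Then the bracket lies in $[1,5]$, and it is Lipschitz and strictly increasing in $y$. Indeed, its last term varies with $y$ only on $[-1,1]$, where $\arctan$ has slope at least $1/2$.

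The derivatives of the bracket in $\theta$ are bounded uniformly in $(\theta,y)$. For large $c$, the function $S_\theta(y)$ is therefore increasing in each coordinate of $\theta$, as ZB require. It is smooth in $\theta$ and bounded on $K\times\mathbb R$, so their remaining hypotheses hold as well.

Each density $f(\cdot;\theta)$ is even, and so is $T$. Hence $\arctan x$ has mean zero and is uncorrelated with $T$. The bracket, evaluated at $y=H(x)$, thus has mean $3$, and the exponential factor cancels in $g$. We obtain

$$
D(\theta)=\tfrac{\eta}{3}\,\mathrm{Cov}_\theta[T]\,w(\theta),\qquad F(\theta)=\tfrac{\eta}{3}\,v(\theta).
$$

Let $U(\theta)=1-(|\theta|^2-2)^2$, and start from a point with $|\theta_0|^2=2$. The zero set of $U$ consists of the circles $|\theta|^2=1$ and $|\theta|^2=3$. On these circles,

$$
\nabla U(\theta)^\top v(\theta)=4(|\theta|^2-2)^2|\theta|^2>0 .
$$

By Lemma 3, for either projection, the iterates remain in the annulus $\{1\le|\theta|^2\le3\}$ with probability tending to one. This annulus is compact and interior to $K$, and $v$ does not vanish on it because of its rotational part. It is therefore at positive distance from the closed sets $Z$ and $Z^*$. □

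### 5.4. Recommendation on Algorithm Design

Theorem 2(a) shows that Assumption 3 alone does not imply $\theta_k\to Z$. Theorem 2(b) shows that Assumption 3 cannot be deleted from parts (b) and (d) of Theorem 1.

Under Assumptions 1 and 2, one design with a guarantee in every dimension is to use a shape function from Corollary 1(ii) or (iii) and to project onto a box in the $\hat V_k$-norm. The iterates then converge to $Z^*$ w.p.1. The added cost is one convex quadratic program whenever a step leaves the box.

## 6. Conclusion

The published convergence theorem for GASSO-2T holds for a scalar parameter and fails in dimension two. Under Assumptions 1 and 2 alone, the estimation errors vanish and any limit of the parameter sequence is an equilibrium. Convergence to the equilibrium set follows when the gradient condition and one of the boundary conditions in Theorem 1(b) or (c) are added. The proof reduces to one lemma on weighted averages and one on level crossings. We have not determined whether the exact-quantile shape function of ZB gives convergence when the iterates stay away from the boundary.
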